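# Semi-parametric Contextual Pricing without a Pilot Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual pricing with linear valuations, i.i.d. customers and an unknown noise tail of known Hölder smoothness $\beta\ge1$. Existing optimal algorithms rely on a pilot estimate of the valuation parameter, obtained by posting random prices over a range that contains every valuation. A price cap, a price ladder or an eligibility rule can destroy this step. We show that the step is unnecessary. When each customer has an arbitrary set of feasible prices, an explicit algorithm attains the optimal regret $T^{\frac{\beta+1}{2\beta+1}}$, up to a factor that is polynomial in $\log T$ and the dimension $d$ for fixed $\beta$. It needs no uni-modality, context diversity or identifiability.

We then determine what a pilot is worth when the seller also chooses among arbitrarily many products with known margins. For fixed $d$ and every pilot error $\eta$, we find the minimax regret up to logarithmic factors. For $d\le2$ it does not depend on $\eta$. For $d\ge3$ it rises from $T^{\frac{\beta+1}{2\beta+1}}$ at $\eta=T^{-\frac1{2\beta+1}}$ to $T^{\frac{2\beta+d}{4\beta+d}}$ without a pilot.

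## 1 Introduction

In semi-parametric pricing, a customer with features $c$ buys at price $p$ with probability $g(p-c^\top\theta_*)$. Both the parameter $\theta_*$ and the noise tail $g$ are unknown. The appeal of the model is that its non-parametric part has one dimension, so learning with contexts might cost no more than learning without them.

Han et al. (2026) obtained the non-contextual rate $T^{\frac{\beta+1}{2\beta+1}}$ of Wang et al. (2021) for every $\beta\ge1$. They assume strong uni-modality and diverse contexts, but allow $g$ to have flat parts. Gong et al. (2026) removed both assumptions, and Fan et al. (2026) found a faster rate under uni-modality.

All three works place observations into bins using a *pilot estimator* of $\theta_*$. The pilot comes from the identity
$$\mathbb E[p_{\max}y\mid c]=c^\top\theta_*\qquad\text{when }p\sim\mathrm{Unif}[0,p_{\max}],$$
where $y$ indicates a purchase (Fan et al., 2024). The identity requires centered noise, freedom to post every price, and a price range that covers all valuations. Without these, $\theta_*$ need not be identifiable. It was therefore unclear whether the one-dimensional rate belongs to the model or to this particular experiment.

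| Result | Conditions | Regret in $T$ |
|---|---|---|
| Tullii et al. (2024), $\beta=1$ | (P) | $T^{2/3}$ |
| Han et al. (2026), $\beta\ge1$ | (P)(U)(D)(I) | $T^{\frac{\beta+1}{2\beta+1}}$ |
| Fan et al. (2026), $\beta\ge2$ | (P)(U) | $T^{\frac{2\beta-1}{4\beta-3}}$ |
| Gong et al. (2026), $\beta\ge1$ | (P) | $T^{\frac{\beta+1}{2\beta+1}}$ |
| **Theorem 6**, $\beta\ge1$ | (I) | $T^{\frac{\beta+1}{2\beta+1}}$ |

Table 1: (P) pilot from uniform prices; (U) strong uni-modality; (D) diverse contexts; (I) i.i.d. customers. Factors in $d$ and $\log T$ are omitted.

### Our contributions

Both results assume i.i.d. customers and known smoothness parameters.

**Optimal Regret under Arbitrary Price Constraints.** We attain $\tilde{\mathcal O}(T^{\frac{\beta+1}{2\beta+1}})$ when the feasible prices form an arbitrary set that may depend on the customer. With $J$ products per customer, the bound grows by a factor $J^{\frac{\beta}{2\beta+1}}$. The algorithm never estimates $\theta_*$. It uses the monotonicity of $g$ to find bins on which either the index or the demand is nearly constant.

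**The Value of a Pilot.** For menus of unlimited size and fixed $d$, we prove upper and lower bounds for every pilot error $\eta$ that match up to $\log^{3/2}T$. With at most two features, the one-dimensional rate holds without a pilot. With three or more, a pilot of accuracy $T^{-\frac1{2\beta+1}}$ is necessary and sufficient for that rate, up to logarithms.

**Notation.** We write $\operatorname{osc}_S F=\max_SF-\min_SF$ and $\ell=\lceil\beta\rceil-1$. Constants $C$ depend only on $\beta$ and the Hölder constant $L$, and $\tilde{\mathcal O}$ hides a factor $C(d\log T)^C$. In Section 6 and Appendices E–F, all constants, including those in $\lesssim$ and $\mathcal O$, may also depend on $d$.

## 2 Problem formulation

**Pricing from a Menu.** An *offer* $x=(c,p,m)$ has features $c\in[-1,1]^d$, a price $p\in[0,1]$ and a margin $m\in[0,1]$. In round $t$ the seller sees a nonempty compact *menu* $A_t$ of offers, drawn i.i.d. from an unknown distribution. The seller posts $x_t\in A_t$, observes $y_t=\mathbf 1\{c_t^\top\theta_*+\xi_t\ge p_t\}$ and earns $m_ty_t$. The noises are i.i.d., independent of the menus, with nonincreasing tail $g(z)=\mathbb P(\xi_t\ge z)$. Put
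$$u_\theta(x)=p-c^\top\theta,\qquad u_*=u_{\theta_*},\qquad f=g\circ u_*,$$
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{x\in A_t}m(x)f(x)-m_tf(x_t)\Big].$$

The usual model has $A_t=\{(c_t,p,p):p\in[0,1]\}$. Price constraints replace $[0,1]$ by a subset. A menu *has $J$ products* if it contains at most $J$ distinct feature vectors.

**Assumption 1.** *The seller knows $\bar\theta\in[-1,1]^d$ and $\eta\in(0,1]$ with $\|\theta_*-\bar\theta\|_\infty\le\eta$.*

The case $\bar\theta=0$, $\eta=1$ is plain boundedness, which we call *having no pilot*. Sections 3–5 use only $\|\theta_*\|_\infty\le2$.

**Assumption 2.** *For known $\beta,L\ge1$, the tail $g$ is $L$-Lipschitz and $\ell$ times differentiable, and for all $u,u'$,*
$$\Big|g(u')-\sum_{i=0}^{\ell}\frac{g^{(i)}(u)}{i!}(u'-u)^i\Big|\le L|u'-u|^\beta .$$

Keeping one offer from each occupied cube of a grid of mesh $1/T$ costs $\mathcal O(d)$ regret in total. We therefore take menus to be finite. Unspecified choices below follow fixed rules.

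**Interpolation.** Let $\phi(x)$ list the $r=\binom{d+1+\ell}{\ell}$ monomials of degree at most $\ell$ in $(c,p)$. A set $S$ *spans* $x$ if $\phi(x)=\sum_{s\in S}\lambda_s\phi(s)$ with $\sum_s|\lambda_s|\le r$.

In any finite set of vectors, a basis of maximal volume represents every member with coefficients in $[-1,1]$, by Cramer's rule. Such a basis is a *barycentric spanner* (Awerbuch & Kleinberg, 2008). Hence every finite set of offers is spanned by at most $r$ of its members.

**Lemma 3.** *If $S$ spans $x$, then, with oscillations taken over $S\cup\{x\}$,*
$$\Big|f(x)-\sum_s\lambda_sf(s)\Big|\le r\min\{L(\operatorname{osc}u_*)^\beta,\ \operatorname{osc}f\}.$$

*Proof.* The weights reproduce polynomials of degree at most $\ell$. Subtract from $f$ either the Taylor polynomial of $g$ at $u_*(x)$, composed with $u_*$, or the constant $f(x)$. □

**Organization.** Section 3 constructs the bins, Section 4 estimates demand on them, and Section 5 gives the full algorithm. Section 6 treats menus of unlimited size. The remaining proofs are in the appendices.

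## 3 Binning phase without a pilot

In Sections 3–5, menus have $J$ products. We assume $T\ge\max\{4,d,J\}$, since Theorem 6 is otherwise trivial. A subroutine may *pass* in a round, in which case the main algorithm posts an offer and the outcome is ignored.

Fix $h\in(0,1]$. The *skeleton* $A^\flat$ of a menu keeps one barycentric spanner for each product and each price interval $[ih,(i+1)h)$.

Cover $[-4d,4d]$ by disjoint intervals $I_1,\dots,I_M$ of length $h$, with $M\le10d/h$. A vector $\hat\theta\in[-3,3]^d$ defines the *bins* $\{x:u_{\hat\theta}(x)\in I_j\}$. Whatever $\hat\theta$ is, a bin contains at most
$$k=2rJ$$
offers of any one skeleton. Let $\nu(S)=\mathbb E|A^\flat\cap S|$, and let $\nu_j$ be the restriction of $\nu$ to bin $j$.

By Lemma 3, a bin causes trouble only if the index and the demand both vary on it. With $H=3d^2h$, we measure this by the *defect*
$$\zeta_j=\sup_{z'-z>H}\ \min\{\nu_j(u_*\le z),\,\nu_j(u_*\ge z')\}\,\big(g(z)-g(z')\big)^2 .$$

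**Algorithm 1: Binning by order tests.** The inputs are $h$ and a block length $n$. Set $\Theta=[-3,3]^d$, $\Gamma=\sum_{i\le M}1/i$, and $\Lambda=Cd\log T$ with $C$ large. Repeat the following block at most $\lceil6d\log(3dn)\rceil+1$ times.

1. Form the bins of the centroid $\hat\theta$ of $\Theta$. Give them ranks $R_1,\dots,R_M$ by a uniformly random permutation.
2. In each of $n$ rounds, select bin $j$ with probability $1/(\Gamma R_j)$. Post each skeleton offer in that bin with probability $1/k$, and pass with the remaining probability.
3. A *test set* is a nonempty set of these samples cut out of one bin by two half-spaces, open or closed. Reject $\theta$ if two test sets $S,S'$, with mean outcomes $\bar y_S,\bar y_{S'}$, satisfy
$$\max_Su_\theta<\min_{S'}u_\theta\quad\text{and}\quad\bar y_{S'}-\bar y_S>\sqrt{\Lambda/|S|}+\sqrt{\Lambda/|S'|}.$$
4. Let $\Theta'$ be the convex hull of the unrejected points of $\Theta$. If $\operatorname{vol}\Theta'>\frac56\operatorname{vol}\Theta$, return $\hat\theta$. Otherwise set $\Theta=\Theta'$.

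If the blocks run out or the volume vanishes, return $0$.

**Proposition 4.** *Suppose Assumptions 1–2 hold and $n,1/h\le T^{\mathcal O(1)}$. With probability at least $1-T^{-2}$, the bins of the returned vector satisfy*
$$\sum_j\zeta_j\le\frac{64\,d\Lambda^2\Gamma^2\,kM}{n}.$$

The random ranks are what give the factor $M$. Splitting the rounds evenly would bound each defect by about $kM/n$, and their sum by $kM^2/n$. Algorithm 1 examines a few random bins closely and many bins lightly. One detected defect is enough to shrink $\Theta$, so a block that fails to shrink it also certifies the bins that it barely sampled.

## 4 Semi-parametric estimation sub-routine

We next estimate demand at all offers of a new menu simultaneously. The estimator averages interpolations from small random groups of samples. Each sweep settles a constant fraction of the remaining offers.

**Algorithm 2: Estimation over a menu.** The inputs are an accuracy $\gamma$ and a failure level $\varepsilon$. With $C$ large, set
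$$a=\frac{\gamma}{4r^2},\quad h=\frac{(a/L)^{1/\beta}}{3d^2},\quad\varepsilon'=\frac{\varepsilon}{C\log T},\quad b=16r,\quad B=\Big\lceil\frac{C\log T}{a^2}\Big\rceil .$$

1. Run Algorithm 1 with the smallest $n$ for which the bound in Proposition 4 is at most $a^2\varepsilon'/(6b)$. Declare every offer *open*.
2. For $i=0,1,\dots$, while $\mu_i:=2^{-i}kM>\varepsilon'$, put $k_i=\lceil\mu_i/\varepsilon'\rceil$ and perform sweep $i$:
   - Call a menu *dropped* if, for some $i'\le i$, its skeleton contains more than $k_{i'}$ offers that were open at the start of sweep $i'$.
   - For $\lceil32MbB/\varepsilon'\rceil$ rounds, pass on dropped menus. On other menus, post each open skeleton offer with probability $1/k_i$ and otherwise pass.
   - In each bin with at least $bB$ new samples, split the first $bB$ into $B$ groups of size $b$. *Close* an open offer $x$ of that bin if at least half the groups span it. Define $\hat f(x)$ as the average of $\sum_s\lambda_sy_s$ over those groups.
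3. On a menu $A$ whose skeleton is closed, define $\hat f(\cdot\,;A)$ by interpolation within each product and price interval. On other menus set it to zero.

**Proposition 5.** *Suppose Assumptions 1–2 hold and $\gamma,\varepsilon\in[1/T,1]$. Algorithm 2 uses $\tilde{\mathcal O}(J\gamma^{-2-1/\beta}/\varepsilon)$ rounds. Over its data and an independent menu $A$,*
$$\mathbb P\Big(\max_{x\in A}|\hat f(x;A)-f(x)|>\gamma\Big)\le\varepsilon .$$

## 5 The algorithm and its regret

**Algorithm 3: Elimination without a pilot.** Put $\Delta=(J/T)^{\frac\beta{2\beta+1}}$ and $\gamma_s=2^{-s}$. Let $s_*$ be the first $s\ge1$ with $\gamma_s\le\Delta$. For every menu let $A^{(0)}=A$. In stage $s=1,\dots,s_*$:

1. Run Algorithm 2 on the menus $A_t^{(s-1)}$ with accuracy $\gamma_s$ and failure level $\min\{1,\Delta/\gamma_s\}$. Whenever it passes, post any offer of $A_t^{(s-1)}$.
2. For every menu, let $A^{(s)}$ consist of the offers in $A^{(s-1)}$ whose estimated profit $m\hat f$ is within $2\gamma_s$ of the largest.

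After the last stage, post any offer of $A_t^{(s_*)}$. Stop at round $T$.

**Theorem 6.** *Suppose Assumptions 1–2 hold and the menus are i.i.d. with $J$ products and arbitrary feasible prices. Algorithm 3 uses no pilot and satisfies*
$$\mathrm{Regret}(T)\le C(d\log T)^C\,J^{\frac{\beta}{2\beta+1}}\,T^{\frac{\beta+1}{2\beta+1}},\qquad C=C(\beta,L).$$

The exponent of $T$ is optimal already for one product, a constant context and a price interval (Wang et al., 2021; Gong et al., 2026). In terms of the worst-case exponent, contextual pricing is thus no harder than non-contextual pricing, however prices are restricted.

## 6 Large menus and the value of a pilot

Algorithm 1 depends on each bin holding few offers of a given menu. A large catalogue removes this property, and the rate can then change. Let $\mathcal R(T,\eta)$ be the minimax regret over all instances satisfying Assumptions 1–2, with i.i.d. menus of any size. Put
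$$\alpha=\max\{0,\ d/2-1\},\qquad\Psi(T,\eta)=\max\Big\{T^{\frac{\beta+1}{2\beta+1}},\ T\big(\eta^{\alpha}/T\big)^{\frac{\beta}{2\beta+1+\alpha}}\Big\}.$$

**Theorem 7.** *Fix $d,\beta,L$. For all sufficiently large $T$, uniformly in $\bar\theta$ and $\eta$,*
$$\Psi(T,\eta)\lesssim\mathcal R(T,\eta)\lesssim\Psi(T,\eta)\log^{3/2}T .$$
*The lower bound holds for one fixed menu in which every offer has a nonnegative cost $p-m$.*

To interpret the formula, define
$$N(h)=h^{-1}\max\{1,\eta/h\}^{\alpha},$$
and let $h_T$ solve $Th^{2\beta}=N(h)$. Then $\Psi=Th_T^\beta$, the regret of a bandit with $N(h_T)$ arms.

The count has a geometric meaning. A tail can have about $1/\eta$ flat steps of width $\eta$. On each step, moving $\theta$ within the pilot region can single out any of $(\eta/h)^{d/2}$ offers. The total exceeds the one-dimensional count $1/h$ only when $d\ge3$ and $\eta\gg h$.

**Remark 8** (Zero costs)**.** An offer $(c,p,m)$ has the same demand and profit as the zero-cost offer with features $(c,p-m)$ and price $m$, under the parameter $(\theta_*,-1)$. So for pure revenue maximization without a pilot, $d\ge4$ features force regret of order at least $T^{\frac{2\beta+d-1}{4\beta+d-1}}$ on large menus.

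Several questions remain open.

**Adversarial Customers.** Both upper bounds use independence across rounds. Gong et al. (2026) allow arbitrary context sequences and non-monotone demand when uniform prices are available, so their theorem and ours cover different settings.

**Dimension and Computation.** The power of $d$ in Theorem 6 grows with $\beta$, and we do not claim that its dependence on $J$ is optimal. Algorithm 1 is not shown to be computationally efficient. The policy behind Theorem 7 is obtained from a minimax argument.

## A Other related works

**Pricing and Single-Index Bandits.** Wang & Chen (2025) and Chai et al. (2026) also start from an initial estimate of the valuation. Xu & Wang (2022) avoid one by running exponential weights over a discretized class, with regret $T^{3/4}$ up to logarithms. Kang et al. (2025) and Dey et al. (2026) learn an unknown index using assumptions on the feature distribution.

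**Techniques.** Cutting-plane methods in pricing go back to Cohen et al. (2020) and Lobel et al. (2018). Our harmonic allocation is a form of Levin's (1987) strategy for dividing testing effort. Appendix E uses the information analysis of Russo & Van Roy (2016), the minimax step of Bubeck et al. (2015), and an independent copy of the context as in Neu & Olkhovskaya (2020). Its covering step uses Minty's (1962) change of variables, in the spirit of Dudley (1974). Hiding a good action in a cap of a convex surface is familiar from ReLU bandits (Dong et al., 2021).

## B Proof of Proposition 4

We use two classical facts about a convex body $\Theta\subset\mathbb R^d$ with centroid $\hat\theta$. Every closed half-space containing $\hat\theta$ holds at least a fraction $1/e$ of its volume (Grünbaum, 1960). Also, $\hat\theta-(\theta-\hat\theta)/d\in\Theta$ for all $\theta\in\Theta$ (Minkowski–Radon).

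**Good events.** Condition on the past at the start of a block, which fixes the defects. Put $n_j=n/(k\Gamma R_j)$. Given the ranks, the rounds are i.i.d., and a subset $S$ of bin $j$ receives $n_j\nu(S)$ samples in expectation. The following events fail with total probability at most $Mn^{\mathcal O(d)}e^{-\Omega(\Lambda)}$.

- **(E1)** For every test set $S$, the mean $\bar y_S$ is within $\frac12\sqrt{\Lambda/|S|}$ of the mean of $f$ over $S$.
- **(E2)** Every intersection $S$ of bin $j$ with two half-spaces that has $n_j\nu(S)\ge\Lambda$ receives at least $n_j\nu(S)/2$ samples.
- **(E3)** For every $s$, one of the $s$ bins with largest defects has rank at most $\Lambda M/s$.

For (E1), the outcomes are independent given the offers, so Hoeffding's inequality and Sauer's lemma apply. For (E2), use the relative deviation bound
$$\mathbb P\Big(\sup_S\frac{P(S)-P_n(S)}{\sqrt{P(S)}}>\delta\Big)\le4\,\Pi(2n)\,e^{-n\delta^2/4},$$
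where $\Pi$ is the growth function of the class (Vapnik, 1998). For (E3), the first $R$ ranks miss $s$ given bins with probability at most $e^{-sR/M}$. For large $C$, the events hold in all blocks with probability at least $1-T^{-2}$. We assume that they do.

**Termination.** If $\|\theta-\theta_*\|_\infty\le1/(dn)$, then $|u_\theta-u_*|\le1/n$. For test sets ordered by such a $\theta$, the mean of $f$ on $S'$ exceeds that on $S$ by at most $2L/n\le\sqrt{\Lambda/n}$. By (E1), $\theta$ is not rejected. Thus $\Theta$ always contains this cube. Each block that does not return multiplies the volume by at most $5/6$, so some block returns. Consider that block.

**A reflected point lies in $\Theta'$.** The unrejected set is compact, hence so is $\Theta'$. Put
$$\theta^\dagger=\hat\theta-\frac{\theta_*-\hat\theta}{2d^2},\qquad\theta'=\hat\theta-\frac{\theta_*-\hat\theta}{d}\in\Theta .$$
The body $(1-\frac1{2d})\Theta+\frac1{2d}\theta'$ lies in $\Theta$, has centroid $\theta^\dagger$, and has at least half the volume of $\Theta$. If $\theta^\dagger\notin\Theta'$, separation gives $\operatorname{vol}\Theta'\le(1-\frac1{2e})\operatorname{vol}\Theta$, contrary to the return condition.

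By Carathéodory's theorem, $\theta^\dagger$ is therefore a convex combination of $d+1$ unrejected vectors. Moreover,
$$u_*=(1+2d^2)\,u_{\hat\theta}-2d^2\,u_{\theta^\dagger}.\tag{1}$$

**Bounding one defect.** We claim that $\zeta_j\le32(d+1)\Lambda/n_j$. Suppose not. Then there are $z'>z+H$ with $G=g(z)-g(z')>0$ such that the parts $U=\{u_*\le z\}$ and $V=\{u_*\ge z'\}$ of bin $j$ both have mass above $(d+1)\tau$. Here $\tau=32\Lambda/(n_jG^2)$.

For an unrejected $\theta$, let $q$ be the largest number with $\nu(U\cap\{u_\theta\ge q\})\ge\tau$. Then $\nu(U\cap\{u_\theta>q\})\le\tau$.

We also have $\nu(V\cap\{u_\theta<q\})<\tau$. Otherwise, by (E2), both $S=V\cap\{u_\theta<q\}$ and $S'=U\cap\{u_\theta\ge q\}$ receive at least $16\Lambda/G^2$ samples. The rejection threshold is then at most $G/2$, while (E1) gives $\bar y_{S'}-\bar y_S\ge3G/4$. This would reject $\theta$.

So, after discarding mass at most $\tau$ from each of $U$ and $V$, we have $u_\theta(x)\le u_\theta(x')$ for all remaining $x\in U$ and $x'\in V$. Do this for each of the $d+1$ vectors that represent $\theta^\dagger$. Some pair $x,x'$ remains, and it satisfies $u_{\theta^\dagger}(x)\le u_{\theta^\dagger}(x')$. The two offers share a bin, so (1) gives
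$$u_*(x')-u_*(x)\le(1+2d^2)h\le H,$$
a contradiction.

**Summing.** The claim gives $\zeta_j\le64d\Lambda k\Gamma R_j/n$. By (E3), the $s$-th largest defect is at most $64d\Lambda^2k\Gamma M/(ns)$. Summing over $s$ proves the proposition. □

## C Proof of Proposition 5

There are $\mathcal O(\log T)$ sweeps, and $M=\tilde{\mathcal O}(\gamma^{-1/\beta})$. The number of rounds follows from the parameter choices. Condition on bins with $\sum_j\zeta_j\le a^2\varepsilon'/(6b)$.

**A pointwise defect.** For $x$ in bin $j$, define
$$\mathrm{dep}(x)=\min\{\nu_j(u_*\le u_*(x)),\ \nu_j(u_*\ge u_*(x))\},\qquad e(x)=\sqrt{\zeta_j/\mathrm{dep}(x)} .$$
Since $\nu_j(\mathrm{dep}\le s)\le2s$, the function $e$ is finite almost everywhere, and
$$\nu_j(e>a)\le\frac{2\zeta_j}{a^2},\qquad\int(e-a)_+\,d\nu_j\le\frac{2\zeta_j}{a}.\tag{2}$$

If a finite subset of the bin has $\operatorname{osc}u_*>H$, then $\operatorname{osc}f\le\max e$ on it. To see this, apply the definition of $\zeta_j$ to its two extreme indices. Since $LH^\beta=a$, Lemma 3 shows that a group $S$ spanning $x$ satisfies
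$$\Big|f(x)-\sum_s\lambda_sf(s)\Big|\le r\Big(a+\sum_{s\in S\cup\{x\}}(e(s)-a)_+\Big).\tag{3}$$

**Progress of a sweep.** Condition on the data before sweep $i$. Let $W_i$ be the expected number of open skeleton offers in a new menu, counting zero if the menu was dropped in an earlier sweep. Let $\nu'\le\nu$ be the intensity of open skeleton offers in menus not dropped in sweep $i$. Write $w_j$ for its mass in bin $j$, so that $\sum_jw_j\le W_i$. Given their number, the samples in bin $j$ are i.i.d. from the normalized restriction of $\nu'$.

Bins with $w_j<\mu_i/(8M)$ have total mass at most $\mu_i/8$. Any other bin expects at least $2bB$ samples, because $k_i\le2\mu_i/\varepsilon'$. By Chernoff's bound, it receives fewer than $bB$ with probability at most $1/8$.

Among $b+1$ offers, at most $r$ fail to be spanned by the others. By exchangeability, a group fails to span an independent offer from the same distribution with probability at most $r/(b+1)<1/16$. By Markov's inequality, more than half the groups fail with probability at most $1/8$. Hence
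$$\mathbb EW_{i+1}\le\mu_i/8+\mathbb EW_i/4 .$$

As $W_0\le kM=\mu_0$, induction gives $\mathbb EW_i\le\mu_i$. A new menu is therefore first dropped in sweep $i$ with probability at most $\mu_i/k_i\le\varepsilon'$. It ends undropped with an open skeleton offer with probability at most $\varepsilon'$.

**Accuracy of a sweep.** By (3), an offer $x$ closed in this sweep has error at most $3ra$ unless one of three events occurs.

1. We have $e(x)>a$. By (2), such offers have mass at most $2\zeta_j/a^2$ in bin $j$.
2. The $bB$ samples of the bin satisfy $\frac2B\sum_s(e(s)-a)_+>a$. By (2) and Markov's inequality, this has probability at most $4b\zeta_j/(a^2w_j)$. The expected mass affected is at most $4b\zeta_j/a^2$.
3. The averaged noise exceeds $ra$ in absolute value. Given the offers, it is an average of at least $B/2$ independent centered terms, each with range at most $r$. This has probability at most $2e^{-Ba^2}$.

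The expected number of inaccurate offers closed in this sweep, in an undropped new menu, is thus at most
$$6b\sum_j\zeta_j/a^2+2kMe^{-Ba^2}\le2\varepsilon'.$$

**Conclusion.** With probability at least $1-\mathcal O(\varepsilon'\log T)-T^{-2}\ge1-\varepsilon$, the whole skeleton of a new menu is closed with error at most $3ra$. Lemma 3 then bounds the error at every offer by $3r^2a+rLh^\beta\le\gamma$. □

## D Proof of Theorem 6

Given the earlier stages, the menus $A_t^{(s-1)}$ are i.i.d. with $J$ products, so Proposition 5 applies in stage $s$. That stage lasts at most $n_s=\tilde{\mathcal O}(J\gamma_s^{-1-1/\beta}/\Delta)$ rounds. For the analysis, let all stages run to completion even if they extend past round $T$.

Suppose the first $s$ estimates are accurate on a menu. Then its best offer lies in $A^{(s)}$, and every offer of $A^{(s)}$ loses at most $4\gamma_s$. If the first inaccurate estimate occurs in stage $i$, every offer used afterwards lies in $A^{(i-1)}$ and loses at most $8\gamma_i$.

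Let $\pi_i$ be the probability, given the data, that the estimate of stage $i$ is inaccurate on a new menu. Then $\mathbb E\pi_i\le\Delta/\gamma_i$, and
$$\mathrm{Regret}(T)\le\sum_{s\le s_*}8\gamma_sn_s+4T\Delta+T\sum_{i\le s_*}8\gamma_i\,\mathbb E\pi_i=\tilde{\mathcal O}\big(J\Delta^{-1-1/\beta}+T\Delta\big).$$
Both terms in the last expression equal $J^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}$. □

## E Proof of the upper bound in Theorem 7

### E.1 A geometric lemma

Fix $\Delta\in(0,1]$. Put $\kappa=\frac1{4(r+1)}$ and define $h=h(\Delta)$ by $Lh^\beta=\kappa\Delta/4$.

A *witness* is a tuple $(\theta,g,x,v)$, where $(\theta,g)$ satisfies Assumptions 1–2, $x$ is an offer, and $f=g\circ u_\theta$ has $f(x)\ge v+\Delta$. For witnesses $i,j$, write $D_{ij}=u_{\theta_i}(x_j)-u_{\theta_i}(x_i)$.

Witness $i$ *misfits* $j$ if $|f_i(x_j)-v_j|>\kappa\Delta$. It *conflicts with* $j$ if either

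- $|D_{ij}|\le h$ and $i$ misfits $j$; or
- $D_{ij}\le0$ and $v_j<f_i(x_i)-\kappa\Delta$.

A conflict can be recognized from $\theta_i$ and the behavior of $g_i$ near one point, whereas a misfit may involve all of $g_i$.

**Lemma 9.** *For two i.i.d. witnesses, either $\mathbb P(\text{misfit})\gtrsim1$ or $\mathbb P(\text{conflict})\gtrsim1/N(h)$.*

*Proof.* Put $n_0=4(d+1)$, and suppose $\mathbb P(\text{misfit})\le1/(4n_0)$.

**Reference models.** Draw $n_0$ reference witnesses, with parameters $\theta^1,\dots,\theta^{n_0}$. Call a witness *framed* if no reference misfits it and its vector $(\theta,1)$ is a combination of the $(\theta^k,1)$ with coefficients in $[-1,1]$.

For an independent witness, each condition fails with probability at most $1/4$. The second bound follows from exchangeability and barycentric spanners. Fix references for which a witness is framed with probability at least $1/2$. We show that any conflict-free family of framed witnesses has $\mathcal O(N(h))$ members.

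**Cliques.** Call a subfamily a *clique* if all its $|D_{ij}|\le h$. Let $q_i$ be the Taylor polynomial of $g_i$ at $u_{\theta_i}(x_i)$, composed with $u_{\theta_i}$. The matrix $(q_i(x_j)-v_j)_{ij}$ has rank at most $r+1$. On a clique, its diagonal entries are at least $\Delta$ and its other entries are at most $2\kappa\Delta$ in absolute value. With $r+2$ members it would be strictly diagonally dominant, hence invertible. So a clique has at most $r+1$ members.

**Levels.** Divide the family into *levels* according to $\lfloor v/(2\kappa\Delta)\rfloor$. At the cost of a factor two, keep only levels of one parity. Values of $v$ in different levels then differ by more than $2\kappa\Delta$. Every reference tail is nonincreasing, so every reference index $u_{\theta^k}$ strictly separates the levels, in the same order.

For a level $E$, let $I^k(E)$ be the smallest interval containing its values of $u_{\theta^k}$. For fixed $k$, these intervals are disjoint and lie in $[-3d,3d]$. Put $w(E)=\sum_k|I^k(E)|$. Then
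$$\sum_Ew(E)\lesssim1,\qquad\operatorname{osc}_Eu_{\theta_i}\le w(E)\quad\text{for every member }i.\tag{4}$$

Call $E$ *cut* if some $I^k(E)$ contains a multiple of $h/n_0$. There are $\mathcal O(1/h)$ cut levels. Group the other levels by the vector $(\lfloor n_0u_{\theta^k}/h\rfloor)_k$. Each coordinate is monotone along the levels, so there are $\mathcal O(1/h)$ groups. Each group is a clique, because its members are framed.

**One cut level.** For distinct $i,j\in E$,
$$v_j<v_i+2\kappa\Delta<f_i(x_i)-\kappa\Delta .$$
Since there is no conflict, $D_{ij}>0$. Also,
$$D_{ij}+D_{ji}=(\theta_j-\theta_i)^\top(c_j-c_i).$$

Fix a member $0$ of $E$, and take a barycentric spanner $e_1,\dots,e_{d'}$ of $\{\theta_i-\theta_0:i\in E\}$. Write $\theta_i-\theta_0=\sum_ka_{ik}e_k$ with $a_i\in[-1,1]^{d'}$. By (4) and Assumption 1,
$$|e_k^\top(c_i-c_0)|\le W:=\min\{2w(E),4d\eta\}.$$

If $W=0$, then $E$ is a singleton. Otherwise put $b_i=(e_k^\top(c_i-c_0))_k/W\in[-1,1]^{d'}$. Then
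$$0<D_{ij}\le W(a_j-a_i)^\top(b_j-b_i)\le\frac W4\|(a_j+b_j)-(a_i+b_i)\|_2^2 .$$
Partition $[-2,2]^{d'}$ into cubes of diameter at most $2\sqrt{h/W}$. Members whose vectors $a_i+b_i$ share a cube form a clique. Therefore
$$|E|\lesssim1+(W/h)^{d/2}\lesssim1+\frac{w(E)}h\max\{1,\eta/h\}^\alpha .$$
Summing with (4), the family has at most $N_1\lesssim N(h)$ members, for an integer $N_1$.

**Sampling.** Let $P$ be the conflict probability. Conditioned on both witnesses being framed, it is at most $4P$. Draw $2N_1$ framed witnesses and delete one from each conflicting ordered pair. Taking expectations gives $2N_1-4P(2N_1)^2\le N_1$, so $P\ge1/(16N_1)$. □

### E.2 From the lemma to regret

**Reduction to a prior.** Round the offers, and $\theta_*$ within its pilot cube, to grids of mesh $T^{-2}$. A policy for the rounded problem is run by posting a preimage of each chosen offer. Purchase probabilities change by $\mathcal O(T^{-2})$, so a coupling shows that regret changes by $\mathcal O(1)$.

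There are now finitely many deterministic policies. By the minimax theorem and compactness of the set of their mixtures, it suffices to bound the Bayes regret under every finitely supported prior. The prior is on $\theta_*$, $g$ and the menu distribution.

Use Thompson sampling: draw $x_t$ from the conditional law of the best offer in $A_t$, given the history and $A_t$. For the analysis only, draw one extra menu from the true menu distribution, and let $x^\circ$ be its best offer.

Condition on the history before round $t$. The instance together with $x^\circ$ has the same law as the instance together with the best offer of $A_t$. In particular, $x^\circ$ and $x_t$ have the same law. With $v(x)=\mathbb E[y_t\mid x_t=x]$, the expected regret of the round is
$$\mathbb E\big[m(x^\circ)\big(f(x^\circ)-v(x^\circ)\big)\big]\le\Delta_0+\int_{\Delta_0}^1\varrho(\Delta)\,d\Delta,\tag{5}$$
where
$$\varrho(\Delta)=\mathbb P\big(f(x^\circ)\ge v(x^\circ)+\Delta\big),\qquad\Delta_0=h_T^\beta\ge T^{-1/2}.$$

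**Two summaries.** Taylor coefficients of $g$ are uniformly bounded, since each Taylor polynomial is bounded by $1+L$ within distance one of its center. Round these coefficients to multiples of $1/T$.

- Let $Z$ consist of $\theta_*$, $x^\circ$ and the rounded coefficients at $u_*(x^\circ)$. Its entropy is $\mathcal O(\log T)$.
- Let $Z'$ consist of $\theta_*$ and the rounded coefficients on a grid of mesh $h(\Delta_0)$ in $[-3d,3d]$. Its entropy is $\mathcal O(h_T^{-1}\log T)$.

Let $I_t$ and $I_t'$ be the mutual information of $(x_t,y_t)$ with $Z$ and with $Z'$, given the realized history. Neither summary changes with $t$. By the chain rule, $\sum_t\mathbb EI_t$ and $\sum_t\mathbb EI_t'$ are at most the respective entropies.

We claim that
$$I_t\ge\sum_{z,x}\mathbb P(Z=z)\,\mathbb P(x_t=x)\,\big(\mathbb E[y_t\mid z,x]-v(x)\big)^2,\tag{6}$$
where the square is read as $1$ if the pair $(z,x)$ has probability zero.

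To prove this, let $\pi$ and $\pi'$ be the joint and product masses of $(z,x)$. Let $F$ be the Hellinger affinity of the two Bernoulli laws in (6). The pair contributes $\pi+\pi'-2F\sqrt{\pi\pi'}\ge\pi'(1-F^2)$ to the squared Hellinger distance between the law of $(Z,x_t,y_t)$ and the product of the laws of $Z$ and $(x_t,y_t)$. This distance is at most $I_t$, and $1-F^2$ is at least the squared total variation distance of the Bernoulli laws. The same proof applies to $Z'$.

**Applying Lemma 9.** Fix $\Delta\ge\Delta_0$ with $\varrho(\Delta)>0$. Conditioned on the event defining $\varrho(\Delta)$, the tuple $(\theta_*,g,x^\circ,v(x^\circ))$ is a witness. For large $T$, any other instance with demand $\tilde f$ has the following properties.

- If it is compatible with the same $Z$ and $|u_*(x)-u_*(x^\circ)|\le h(\Delta)$, then $|\tilde f(x)-f(x)|\le3\kappa\Delta/4$.
- If it is compatible with the same $Z$ and $u_*(x)\le u_*(x^\circ)$, then $\tilde f(x)\ge f(x^\circ)-1/T$.
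- If it has the same $Z'$, then $|\tilde f-f|\le3\kappa\Delta/4$ everywhere.

So a conflict with an independent witness at offer $x$ makes the difference in (6) at least $\kappa\Delta/4$ in absolute value. A misfit does the same for $Z'$. Since $x^\circ$ and $x_t$ have the same law,
$$I_t\gtrsim\Delta^2\varrho(\Delta)^2\,\mathbb P(\text{conflict}),\qquad I_t'\gtrsim\Delta^2\varrho(\Delta)^2\,\mathbb P(\text{misfit}).$$

Lemma 9 and $N(h(\Delta))\lesssim N(h_T)$ now give $\Delta\varrho(\Delta)\lesssim\sqrt{N(h_T)I_t+I_t'}$. Insert this in (5), sum over $t$, and apply Cauchy–Schwarz:
$$\mathrm{Regret}(T)\lesssim Th_T^\beta+\sqrt{TN(h_T)}\,\log^{3/2}T\lesssim\Psi(T,\eta)\log^{3/2}T.\qquad\square$$

## F Proof of the lower bound in Theorem 7

Write $h=h_T$ and $\iota=1/(24d)$. Put $\rho=\max\{\eta,h\}$ if $d\ge3$, and $\rho=h$ otherwise. Let
$$\mathcal G=\sqrt{2h/\rho}\,\mathbb Z^d\cap[-1,1]^d,$$
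which equals $\{0\}$ when $\rho=h$. Every vector $\theta_a=\bar\theta+\rho a$ with $a\in\mathcal G$ satisfies Assumption 1.

**The menu.** For $1\le i\le\lfloor1/\rho\rfloor$, put $z_i=\frac14+\frac{i\rho}2$. For $a\in\mathcal G$, the offer $x_{i,a}$ has
$$c=\iota a,\qquad p=\bar\theta^\top c+z_i+\tfrac12\iota\rho\|a\|_2^2\in[\tfrac15,1].$$
The number of offers is $N_0\gtrsim\rho^{-1}(\rho/h)^{d/2}=N(h)=Th^{2\beta}$. Direct calculation gives
$$u_{\theta_a}(x_{i,a'})=z_i+\tfrac12\iota\rho\big(\|a'-a\|_2^2-\|a\|_2^2\big).$$
These indices lie within $\rho/16$ of $z_i$. For fixed $i$, the choice $a'=a$ gives the smallest one, by a gap of at least $\iota h$.

**The baseline.** Let $\Phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With a small constant $c_0$, put
$$\Delta=c_0h^\beta,\qquad t_i=z_i-\rho/4,\qquad g_0(u)=\frac34-\Delta\sum_i\Phi\Big(\frac{u-t_i}{\iota h}\Big).$$
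Under $(\bar\theta,g_0)$, the offer $x_{i,a}$ sells with probability $\frac34-i\Delta\in[\frac12,\frac34]$. Give it margin
$$m_i=\frac1{16(\frac34-i\Delta)}\in[\tfrac1{12},\tfrac18].$$
Costs are then nonnegative, and all offers have the same expected profit.

**The alternatives.** Alternative $(i,a)$ uses $\theta_a$ and moves $t_i$ to $u_{\theta_a}(x_{i,a})$. This raises the purchase probability of $x_{i,a}$ by $\Delta$ and changes no other.

In every instance the transitions of $g$ are disjoint, so $|g^{(j)}|\lesssim c_0h^{\beta-j}$ for $1\le j\le\ell+1$. For small $c_0$ this gives Assumption 2. Indeed, Taylor's theorem handles $|u-u'|\le h$, and a termwise bound handles $|u-u'|>h$. Outside $[-3d,3d]$, sufficiently slow transitions give $g$ the limits $1$ and $0$ of a tail function.

**Testing.** For large $T$ we have $N_0\ge4$. Under the baseline, any policy posts some offer at most $T/N_0$ times in expectation. The divergence between the baseline and that offer's alternative is $\mathcal O(\Delta^2T/N_0)\le1/8$ for small $c_0$. By Pinsker's inequality, the policy posts that offer at most $T/4+T/4$ times in expectation under the alternative. Every other round loses at least $\Delta/12$. The regret is therefore at least $T\Delta/24\gtrsim\Psi(T,\eta)$. □
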